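# A short proof of stability under symmetric pullback geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diepeveen showed that geodesics and approximate barycentres under a symmetric pullback geometry are stable in the Euclidean norm, with constants given by the local Lipschitz constants of the diffeomorphism and by the largest eigenvalue of a curvature operator. The original proofs combine Taylor expansions with quoted spectral formulas for the differentials of geodesics and logarithms. We derive both theorems from one application of the product rule, which shows that a Jacobi field divided by a suitable sine has non-decreasing length. The hypotheses and constants are unchanged, and the remainders improve to quadratic ones.

## 1 Introduction

Data in $\mathbb R^d$ often lie near a curved set, and straight lines then interpolate them poorly. One remedy is to map $\mathbb R^d$ into a symmetric Riemannian manifold $\mathcal M$ by a diffeomorphism $\varphi$, to interpolate or average there, and to map the result back. Since data are noisy, one needs to know how far the output moves when the input does.

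The first main result of Diepeveen [5], *Stability of geodesics*, answers this for interpolation. If the end point of a geodesic moves by $\varepsilon$, then to first order its point at time $t$ moves by at most
$$\operatorname{Lip}(\varphi^{-1})\,\frac{\sin(\sqrt\kappa\,t)}{\sin\sqrt\kappa}\,\operatorname{Lip}(\varphi)\,\varepsilon,$$
where $\kappa$ is the largest eigenvalue of the curvature operator of the geodesic. A companion theorem treats approximate barycentres. These bounds motivate training $\varphi$ to be nearly isometric on the data, a practice continued in later work [6].

Only one eigenvalue appears in the bound, although the proof works with all of them. This raises two questions: *can the bound be proved without solving the Jacobi equation?* and *can one argument serve for both geodesics and barycentres?*

### 1.1 Related work

Estimates of this type have been obtained by (i) diagonalising the curvature operator, (ii) comparing triangles, and (iii) comparing Jacobi fields.

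**Diagonalising the curvature operator** is the route of [5]. For geodesics it takes three lemmas. The first expands the squared distance along a variation to second order, and the second specialises to variations of an end point. The third inserts formulas from [2, Lemma 2.1], which come from solving the Jacobi equation in a parallel eigenframe [1, §3.2]. The resulting sum is bounded using monotonicity of its coefficients in the eigenvalue. Barycentres need a separate expansion and a second formula from [2].

**Comparing triangles** gives stability of geodesics in balls of $\mathrm{CAT}(\kappa)$ spaces; see Ohta [11] and Boukhateb, Brunel and Stromme [3, §3.2]. As we do below, [3] integrates an infinitesimal estimate along a curve between the two positions of the moving end point. These results use a curvature bound for the whole space, so they do not give the constant of [5]. For instance, a geodesic along the second factor of $\mathbb S^2\times\mathbb R$ has $\kappa=0$, whatever its length.

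**Comparing Jacobi fields** is closest to our approach. The monotonicity that we use is a known form of Rauch's theorem [13], whose proofs are surveyed in [10, §3]. The shortest proof we know is the one in Karcher [9, Appendix A] and Jost [8]. It differentiates the norm $\|J\|$ twice, applies the Cauchy–Schwarz inequality and then makes a Sturm comparison. It must also deal with the zeros of $J$, where the norm is singular.

We divide the field itself by the comparison function, after which these steps reduce to a single identity between smooth quantities. This device is classical too: it is Jacobi's multiplicative substitution, and (6) below is a vector form of Picone's identity [12]. Our contribution is the resulting proof of the theorems of [5].

### 1.2 Contributions

**One lemma for both stability theorems.** Lemma 3.1 replaces the three lemmas, the barycentre expansion and both quoted formulas of [5]. Its proof needs no eigenframe, no expansion of the distance and no comparison theorem. No result of [5] is used.

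**Stronger conclusions.** The lemma holds for perturbations of any size, and it gives quadratic remainders in Theorems 3.2 and 3.3. We also verify two facts that [5] takes for granted: the logarithm is smooth, and $\kappa<\pi^2$.

### 1.3 Outline

Section 2 fixes the setting. Section 3 proves the lemma and the two theorems, and Section 4 concludes. The background facts are proved in Appendix A.

## 2 Preliminaries

### 2.1 Notation

Let $(\mathcal M,(\cdot,\cdot))$ be a $d$-dimensional Riemannian manifold, not necessarily complete, with distance $d_{\mathcal M}$ and curvature tensor $R(X,Y)=\nabla_X\nabla_Y-\nabla_Y\nabla_X-\nabla_{[X,Y]}$. It is *symmetric* if every point is fixed by an isometry of a neighbourhood whose differential at that point is $-\mathrm{id}$.

A set $\mathcal C\subset\mathcal M$ is *geodesically convex* if for all $p,q\in\mathcal C$ exactly one length-minimising geodesic $\gamma_{p,q}:[0,1]\to\mathcal M$ from $p$ to $q$ lies in $\mathcal C$. We put $\log_pq:=\dot\gamma_{p,q}(0)$, so that
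$$\gamma_{p,q}(t)=\exp_p(t\log_pq)=\gamma_{q,p}(1-t).$$

Along a geodesic $\gamma$, a prime denotes the covariant derivative and $K(t)$ denotes the self-adjoint operator $\Theta\mapsto R(\Theta,\dot\gamma(t))\dot\gamma(t)$. If $\Gamma(t,s)$ is smooth and each $\Gamma(\cdot,s)$ is a geodesic, then $J=\partial_s\Gamma$ satisfies the Jacobi equation
$$J''=\nabla_t\nabla_s\partial_t\Gamma=R(\partial_t\Gamma,\partial_s\Gamma)\partial_t\Gamma=-KJ.\tag{1}$$

A map $F$ has *local Lipschitz constant* $\operatorname{Lip}_p(F)$ on a neighbourhood of $p$ if $d(F(q),F(p))\le\operatorname{Lip}_p(F)\,d(q,p)$ for all $q$ in that neighbourhood. On $\mathbb R^d$ these constants refer to the Euclidean distance.

Finally, for $0<\kappa<\pi^2$ and $t\in[0,1]$ let
$$\beta(\kappa,t):=\frac{\sin(\sqrt\kappa\,t)}{\sin\sqrt\kappa},\qquad \beta_{\log}(\kappa):=\partial_t\beta(\kappa,0)=\frac{\sqrt\kappa}{\sin\sqrt\kappa}.$$
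Both functions extend smoothly to $\kappa=0$, with $\beta(0,t)=t$ and $\beta_{\log}(0)=1$.

### 2.2 Riemannian geometry on $(\mathbb R^d,(\cdot,\cdot)^\varphi)$

Throughout, we work under the hypotheses of [5]:

> **(H)** $\mathcal M$ is symmetric, and $\varphi$ is a smooth diffeomorphism from $\mathbb R^d$ onto a geodesically convex set $\mathcal C\subset\mathcal M$.

The set $\mathcal C$ is open. The pullback metric $(\cdot,\cdot)^\varphi$ is by definition the metric that makes $\varphi$ an isometry onto $\mathcal C$. Hence $\varphi$ carries its geodesics, distance, exponential and logarithm to those of $\mathcal C$. In particular,
$$\gamma^\varphi_{x,y}(t)=\varphi^{-1}\bigl(\gamma_{\varphi(x),\varphi(y)}(t)\bigr),\qquad d^\varphi(x,y)=d_{\mathcal M}(\varphi(x),\varphi(y)).$$

For $p,q\in\mathcal C$, let $\kappa(p,q)$ be the largest eigenvalue of the operator
$$\Theta\mapsto R_p(\Theta,\log_pq)\log_pq\quad\text{on }T_p\mathcal M.$$
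The following standard facts ensure that the constants in the theorems make sense. They are proved in Appendix A.

**Proposition 2.1.** *Assume (H) and let $p,q\in\mathcal C$. Then,*

1. *$\log_p$ is smooth on $\mathcal C$, and $\kappa(p,\cdot)$ is locally Lipschitz;*
2. *along $\gamma_{p,q}$, the largest eigenvalue of $K(t)$ equals $\kappa(p,q)=\kappa(q,p)$ for all $t$;*
3. *$0\le\kappa(p,q)<\pi^2$.*

In [5], $\beta$ and $\beta_{\log}$ are also defined for $\kappa<0$. By part 3, those values never occur in the theorems.

## 3 Stable data processing on $(\mathbb R^d,(\cdot,\cdot)^\varphi)$

### 3.1 Stable interpolation

We first work on $\mathcal M$. We fix $p$, slide the other end point from $q$ to $r$, and bound the speed at which the geodesic and its initial velocity move.

**Lemma 3.1.** *Assume (H). Let $p,q,r\in\mathcal C$, and write $\sigma:=\gamma_{q,r}$ and $\kappa_s:=\kappa(p,\sigma(s))$. Then, for all $t\in[0,1]$,*
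$$d_{\mathcal M}\bigl(\gamma_{p,r}(t),\gamma_{p,q}(t)\bigr)\le d_{\mathcal M}(q,r)\int_0^1\beta(\kappa_s,t)\,ds,\tag{2}$$
$$\|\log_pr-\log_pq\|\le d_{\mathcal M}(q,r)\int_0^1\beta_{\log}(\kappa_s)\,ds.\tag{3}$$

*Proof.* Let $\Gamma(t,s):=\exp_p(t\log_p\sigma(s))$ and fix $s$. The field $J:=\partial_s\Gamma(\cdot,s)$ satisfies (1), and
$$J(0)=0,\qquad J'(0)=\tfrac{d}{ds}\log_p\sigma(s),\qquad\|J(1)\|=\|\dot\sigma(s)\|=d_{\mathcal M}(q,r).\tag{4}$$
The function $b:=\beta(\kappa_s,\cdot)$ satisfies $b''=-\kappa_sb$ and $b(1)=1$. It has a simple zero at $0$ and is positive on $(0,1]$. Since $J(0)=0$, we can write $J=bY$ with $Y$ smooth on $[0,1]$. Then
$$(b^2Y')'=(bJ'-b'J)'=bJ''-b''J=b^2(\kappa_sY-KY).\tag{5}$$
As $\kappa_s$ is the largest eigenvalue of $K$, the product rule gives
$$\bigl(b^2\,(Y',Y)\bigr)'=b^2\bigl(\|Y'\|^2+\kappa_s\|Y\|^2-(KY,Y)\bigr)\ge0.\tag{6}$$
The function $b^2(Y',Y)$ vanishes at $0$, so it is non-negative. Thus $\|Y\|^2$ is non-decreasing, and $\|Y(t)\|\le\|Y(1)\|=d_{\mathcal M}(q,r)$ on $[0,1]$.

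Since $J(t)=b(t)Y(t)$ and $J'(0)=b'(0)Y(0)$, this says that
$$\|\partial_s\Gamma(t,s)\|\le\beta(\kappa_s,t)\,d_{\mathcal M}(q,r),\qquad\bigl\|\tfrac d{ds}\log_p\sigma(s)\bigr\|\le\beta_{\log}(\kappa_s)\,d_{\mathcal M}(q,r).$$
Integrating over $s\in[0,1]$ proves (2) and (3). ∎

By Proposition 2.1(1), for fixed $p$ and $q$ we have
$$\kappa_s=\kappa(p,q)+O(d_{\mathcal M}(q,r))\quad\text{as }r\to q,\text{ uniformly in }s.\tag{7}$$
The main theorem now follows by composing with $\varphi$ and $\varphi^{-1}$. It is stated in [5] with $o(\|\cdot\|_2)$ in place of $O(\|\cdot\|_2^2)$.

**Theorem 3.2 (Stability of geodesics).** *Assume (H). Let $x,y\in\mathbb R^d$ and $t\in[0,1]$, and put*
$$\lambda_{\max}:=\kappa(\varphi(x),\varphi(y)),\qquad\mu_{\max}:=\kappa(\varphi(y),\varphi(x)),\qquad m:=\gamma_{\varphi(x),\varphi(y)}(t).$$
*Furthermore, let $\operatorname{Lip}_x(\varphi)$, $\operatorname{Lip}_y(\varphi)$ and $\operatorname{Lip}_m(\varphi^{-1})$ be local Lipschitz constants on neighbourhoods $\mathcal U(x)$, $\mathcal U(y)$ and $\mathcal V(m)$. Then,*

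*(i) as $z\to x$,*
$$\|\gamma^\varphi_{z,y}(t)-\gamma^\varphi_{x,y}(t)\|_2\le\operatorname{Lip}_m(\varphi^{-1})\,\beta(\lambda_{\max},1-t)\operatorname{Lip}_x(\varphi)\,\|z-x\|_2+O(\|z-x\|_2^2);$$

*(ii) as $z\to y$,*
$$\|\gamma^\varphi_{x,z}(t)-\gamma^\varphi_{x,y}(t)\|_2\le\operatorname{Lip}_m(\varphi^{-1})\,\beta(\mu_{\max},t)\operatorname{Lip}_y(\varphi)\,\|z-y\|_2+O(\|z-y\|_2^2).$$

*Proof.* For (ii), take $(p,q,r)=(\varphi(x),\varphi(y),\varphi(z))$ in Lemma 3.1. For $z$ close to $y$ we have $z\in\mathcal U(y)$ and $\gamma_{p,r}(t)\in\mathcal V(m)$. Hence, by (2),
$$\begin{aligned}\|\gamma^\varphi_{x,z}(t)-\gamma^\varphi_{x,y}(t)\|_2&\le\operatorname{Lip}_m(\varphi^{-1})\,d_{\mathcal M}\bigl(\gamma_{p,r}(t),\gamma_{p,q}(t)\bigr)\\&\le\operatorname{Lip}_m(\varphi^{-1})\operatorname{Lip}_y(\varphi)\,\|z-y\|_2\int_0^1\beta(\kappa_s,t)\,ds.\end{aligned}$$
Since $\kappa(p,q)=\kappa(q,p)=\mu_{\max}$, the integral is $\beta(\mu_{\max},t)+O(\|z-y\|_2)$ by (7). Part (i) is part (ii) for the reversed geodesic, because $\gamma^\varphi_{z,y}(t)=\gamma^\varphi_{y,z}(1-t)$. ∎

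### 3.2 Stable barycentres

A *Riemannian barycentre* of $x^1,\dots,x^N\in\mathbb R^d$ is a minimiser $x^*$ of $\sum_id^\varphi(\cdot,x^i)^2$. Following [5], the *approximate barycentre* of perturbed data $y^1,\dots,y^N$ is
$$\tilde y_{x^*}:=\varphi^{-1}\Bigl(\exp_{\varphi(x^*)}\Bigl(\frac1N\sum_{i=1}^N\log_{\varphi(x^*)}\varphi(y^i)\Bigr)\Bigr).$$
The next theorem holds for any barycentre $x^*$. The separate well-posedness statement in [5] is neither used nor reproved.

**Theorem 3.3 (Stability of the approximate Riemannian barycentre).** *Assume (H). Let $x^*$ be a Riemannian barycentre of $x^1,\dots,x^N$, and put $p:=\varphi(x^*)$ and $\kappa^i_{\max}:=\kappa(\varphi(x^i),p)$. Furthermore, let $\operatorname{Lip}_{x^i}(\varphi)$ and $\operatorname{Lip}_p(\varphi^{-1})$ be local Lipschitz constants on neighbourhoods $\mathcal U(x^i)$ and $\mathcal V(p)$. Then, as $y^i\to x^i$ for all $i$,*
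$$\|\tilde y_{x^*}-x^*\|_2\le\frac{\operatorname{Lip}_p(\varphi^{-1})}N\sum_{i=1}^N\beta_{\log}(\kappa^i_{\max})\operatorname{Lip}_{x^i}(\varphi)\,\|y^i-x^i\|_2+O\Bigl(\sum_{i=1}^N\|y^i-x^i\|_2^2\Bigr).$$

*Proof.* Put $q_i:=\varphi(x^i)$, $r_i:=\varphi(y^i)$ and $v:=\frac1N\sum_i\log_pr_i$. The function $d_{\mathcal M}(\cdot,q_i)^2=\|\log_{q_i}(\cdot)\|^2$ is smooth on $\mathcal C$. By the first variation formula, its gradient at $p$ is $-2\log_pq_i$. Minimality therefore gives $\sum_i\log_pq_i=0$. By (3) and (7),
$$\begin{aligned}\|v\|&\le\frac1N\sum_i\|\log_pr_i-\log_pq_i\|\\&\le\frac1N\sum_i\bigl(\beta_{\log}(\kappa^i_{\max})+O(\|y^i-x^i\|_2)\bigr)\operatorname{Lip}_{x^i}(\varphi)\,\|y^i-x^i\|_2.\end{aligned}$$
In particular $v\to0$, so eventually $\exp_pv$ is defined and lies in $\mathcal C\cap\mathcal V(p)$. The claim follows from
$$\|\tilde y_{x^*}-x^*\|_2\le\operatorname{Lip}_p(\varphi^{-1})\,d_{\mathcal M}(\exp_pv,p)\le\operatorname{Lip}_p(\varphi^{-1})\,\|v\|.\qquad∎$$

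**Remark 3.4.** Symmetry enters only through parts 2 and 3 of Proposition 2.1. On an arbitrary Riemannian manifold, redefine $\kappa(p,q)$ as the maximum over $t$ of the largest eigenvalue of $K(t)$ along $\gamma_{p,q}$. Both theorems then hold with the same proofs, provided that the values of $\kappa$ in their statements are less than $\pi^2$.

## 4 Conclusions

Both questions from the introduction have a positive answer.

**One lemma for both stability theorems.** The two theorems come from the same inequality $\|Y(t)\|\le\|Y(1)\|$. At $t>0$ it controls geodesics, and at $t=0$ it controls logarithms and hence approximate barycentres.

**Stronger conclusions.** The estimates (2) and (3) hold on all of $\mathcal C$. In non-positive curvature we have $\kappa\equiv0$, so the remainders in both theorems vanish as long as the points stay in the given neighbourhoods.

## References

[1] M. Bačák, R. Bergmann, G. Steidl and A. Weinmann. A second order non-smooth variational model for restoring manifold-valued images. arXiv:1506.02409, 2015.

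[2] R. Bergmann, F. Laus, J. Persch and G. Steidl. Recent advances in denoising of manifold-valued images. arXiv:1812.08540, 2018.

[3] Y. Boukhateb, V.-E. Brunel and A. J. Stromme. Geometry and barycenters in large CAT(κ) spaces. arXiv:2610.17909, 2026.

[4] M. P. do Carmo. *Riemannian Geometry*. Birkhäuser, 1992.

[5] W. Diepeveen. Pulling back symmetric Riemannian geometry for data analysis. arXiv:2403.06612, 2024.

[6] W. Diepeveen, G. Batzolis, Z. Shumaylov and C.-B. Schönlieb. Score-based pullback Riemannian geometry: extracting the data manifold geometry using anisotropic flows. *ICML*, PMLR 267, 2025.

[7] A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

[8] J. Jost. *Riemannian Geometry and Geometric Analysis*, 7th edition. Springer, 2017.

[9] H. Karcher. Riemannian center of mass and mollifier smoothing. *Comm. Pure Appl. Math.* 30:509–541, 1977.

[10] M. Lezcano-Casado. Curvature-dependent global convergence rates for optimization on manifolds of bounded geometry. arXiv:2008.02517, 2020.

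[11] S. Ohta. Convexities of metric spaces. *Geom. Dedicata* 125:225–250, 2007.

[12] M. Picone. Sui valori eccezionali di un parametro da cui dipende un'equazione differenziale lineare ordinaria del second'ordine. *Ann. Scuola Norm. Sup. Pisa* 11, 1910.

[13] H. E. Rauch. A contribution to differential geometry in the large. *Ann. of Math.* 54:38–55, 1951.

## A Proofs for the results from Section 2.2

In [5] the logarithm is defined only where $\exp_p$ is a diffeomorphism, so its smoothness is part of the setting. We show that it follows from convexity alone. We use four textbook facts.

- **(a)** A length-minimising, piecewise smooth curve of constant speed is a geodesic [4, Ch. 3].
- **(b)** A continuous injection between $d$-dimensional manifolds has open image [7, Thm. 2B.3].
- **(c)** If $t\mapsto\exp_p(tv)$ minimises length on $[0,1+\delta]$ for some $\delta>0$, then $D_v\exp_p$ is invertible [4, Chs. 5 and 11].
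- **(d)** A Jacobi field along $t\mapsto\exp_p(tv)$ with $J(0)=0$ is given by $J(t)=D_{tv}\exp_p[tJ'(0)]$ [4, Ch. 5].

*Proof of Proposition 2.1.*

**Part 1.** We first show that $\log_p$ is continuous. Let $q_n\to q$ in $\mathcal C$. The vectors $v_n:=\log_pq_n$ satisfy $\|v_n\|\to d_{\mathcal M}(p,q)$, so it suffices to show that every subsequential limit $w$ equals $\log_pq$.

Choose $\varepsilon\in(0,1)$ such that $\exp_p(tw)$ is defined and lies in $\mathcal C$ for $0\le t\le\varepsilon$, and put $a:=\exp_p(\varepsilon w)$. Passing to the limit in
$$d_{\mathcal M}(\exp_p(\varepsilon v_n),q_n)=(1-\varepsilon)\|v_n\|$$
gives $d_{\mathcal M}(a,q)=(1-\varepsilon)\|w\|$. So this arc from $p$ to $a$, followed by $\gamma_{a,q}$, is a curve in $\mathcal C$ of length $\|w\|=d_{\mathcal M}(p,q)$. By (a) and uniqueness, its constant-speed parametrisation is $\gamma_{p,q}$. Hence $w=\log_pq$.

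The map $\log_p$ is injective, so its image is open by (b). Thus, for $v=\log_pq$, the image contains $(1+\delta)v$ for some $\delta>0$, and $D_v\exp_p$ is invertible by (c). By continuity, $\log_p$ agrees near $q$ with the smooth local inverse of $\exp_p$ at $v$.

Finally, the largest eigenvalue of a self-adjoint operator on $T_p\mathcal M$ is $1$-Lipschitz in the operator norm. So $\kappa(p,\cdot)$ is locally Lipschitz.

**Part 2.** At any point, the local symmetry preserves the five-linear form $((\nabla_UR)(X,Y)Z,W)$ and also multiplies it by $(-1)^5$. Hence $\nabla R=0$. Since $\dot\gamma_{p,q}$ is parallel, so is $K$, and its spectrum does not depend on $t$. The largest eigenvalue is $\kappa(p,q)$ at $t=0$. It is $\kappa(q,p)$ at $t=1$, because $\dot\gamma_{p,q}(1)=-\log_qp$.

**Part 3.** Write $\kappa=\kappa(p,q)$ and $v=\log_pq$. If $v=0$, then $K=0$ and $\kappa=0$. Otherwise $K(0)v=0$ shows that $\kappa\ge0$.

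Suppose that $\kappa\ge\pi^2$, and put $t_0:=\pi/\sqrt\kappa\le1$. Since $K$ is parallel, there is a parallel unit field $E$ with $KE=\kappa E$. Then $\sin(\sqrt\kappa\,t)E(t)$ is a non-zero Jacobi field vanishing at $0$ and $t_0$, so $D_{t_0v}\exp_p$ is singular by (d). But $t_0v=\log_p\gamma_{p,q}(t_0)$, so this differential is invertible by the proof of part 1. This contradiction shows that $\kappa<\pi^2$. ∎
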